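\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\NN}{\mathbb N}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eone}{\mathbf e_1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{On the possible convergence rates of the circumcentered--reflection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The circumcentered--reflection method converges linearly to the projection onto an intersection of finitely many subspaces. We determine which numbers occur as its sharp asymptotic rate when the subspaces are rational. For alternating projections and the Douglas--Rachford method such rates are algebraic. For circumcenters they are exactly the numbers in $[0,1)$ whose lower Dedekind cut is a $\Sigma^1_1$ set, a class containing every computable number in $[0,1)$ and many noncomputable ones. Three subspaces, visited periodically, suffice. Moreover, no algorithm can distinguish R-superlinear convergence from every starting point from convergence with rate $0.99$ from almost every starting point.

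\medskip
\noindent\textbf{Keywords:} circumcenter; reflection; best approximation problem; sharp rate; computability.
\end{abstract}

\section{Introduction}

Let $U_1,\ldots,U_m$ be subspaces of $\RR^n$, not necessarily distinct, and let $S$ be their intersection. Given $x\in\RR^n$, the \textit{linear best approximation problem} asks for the orthogonal projection $P_S(x)$. We write $R_U\coloneqq 2P_U-\Id$ for the reflection through a subspace $U$, and we call the family \textit{rational} if each $U_i$ is spanned by rational vectors.

The speed of the classical methods for this problem is well understood. For two subspaces whose Friedrichs angle has cosine $c_F$, the method of alternating projections has rate $c_F^2$~\cite{KW} and the Douglas--Rachford method has rate $c_F$~\cite{BBNPW14}. More generally, a convergent iteration $x\mapsto Tx$ has as its sharp rate the spectral radius of $T-\lim_k T^k$. For rational data this is an algebraic number that can be computed exactly.

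The circumcentered--reflection method (CRM) of Behling, Bello-Cruz and Santos~\cite{BBS1,BBS2} is nonlinear. Put $x^{(0)}\coloneqq x$ and $x^{(i)}\coloneqq R_{U_i}(x^{(i-1)})$. The next iterate $C(x)$ is the point of $W_x\coloneqq\aff\{x^{(0)},\ldots,x^{(m)}\}$ at equal distance from all the $x^{(i)}$. By~\cite[Lemmas 3.1 and 3.2]{BBS2}, there is $r_A<1$ such that, for all $x$,
\begin{equation}\label{known}
C(x)=P_{W_x}(0),\qquad P_S(C(x))=P_S(x),\qquad \|C(x)-P_S(x)\|\le r_A\|x-P_S(x)\|.
\end{equation}
Finding the sharp rate was left as future work in~\cite[Section 4]{BBS2}. Further upper bounds were obtained in~\cite{ABBIS,BOW}, and one-step convergence for hyperplanes was studied in~\cite{BBS3}. Recently, Bello-Cruz~\cite{B26} showed that for $m=2$ and starting points in $U_2$ the best contraction factor is
\[
\frac{\sin^2\theta_p-\sin^2\theta_F}{\sin^2\theta_p+\sin^2\theta_F},
\]
where $\theta_F$ and $\theta_p$ are the Friedrichs angle and the largest principal angle.

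We ask which numbers can be the sharp rate of CRM when $m$ is arbitrary. By \textit{sharp rate} we mean the root-convergence factor of~\cite[Section 9.2]{OR}, that is,
\[
\rho^*\coloneqq\sup_{x\in\RR^n}\rho(x),\qquad\text{where}\quad \rho(x)\coloneqq\limsup_{k\to\infty}\|C^k(x)-P_S(x)\|^{1/k}.
\]
Thus $\rho^*$ is the infimum of those $r>0$ for which every CRM sequence has error $O(r^k)$.

Our main theorem says that $r\in[0,1)$ is the sharp rate of a rational family if, and only if, the set $\{a\in\QQ: a<r\}$ belongs to the class $\Sigma^1_1$, recalled in Section~3. For instance, $1/\pi$ is a sharp rate, and so is a number whose digits list the halting Turing machines. In both examples the rate can be attained from almost every starting point. We also prove that no algorithm approximates $\rho^*$ within a fixed error smaller than $1/2$, an error already achieved by always answering $1/2$. So the two-subspace formulas above have no effective counterpart for $\rho^*$ in general. All our examples are \textit{three-subspace families}, by which we mean rational families with $S=\{0\}$ of the form
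\[
(U_1,\ldots,U_m)=(V,U,V,U',\;\ldots,\;V,U,V,U',\;V).
\]

Two related constants should be distinguished from $\rho^*$. Let
\[
\|C^k\|\coloneqq\sup_{x\notin S}\frac{\|C^k(x)-P_S(x)\|}{\|x-P_S(x)\|},\qquad \hat\rho\coloneqq\limsup_{k\to\infty}\|C^k\|^{1/k},
\]
so that $\rho^*\le\hat\rho\le\|C\|\le r_A$. For rational families, the one-step factor $\|C\|$ is algebraic and computable by quantifier elimination~\cite{Tarski}. We show that comparing the uniform rate $\hat\rho$ with a rational threshold is undecidable, and so is finite termination of CRM.

The closest results we know concern other problems. GMRES can follow any nonincreasing convergence curve of finite length, in a dimension growing with that length~\cite{GPS}. Worst-case root-convergence factors of GMRES(1) are studied in~\cite{He}. The joint spectral radius has an undecidable threshold problem~\cite{BT}, although it can be approximated to any accuracy. Simulating counter machines while controlling all initial states is a known technique for piecewise affine systems~\cite{BBKPT}, and describing the values of a dynamical invariant by a class from computability theory follows Hochman and Meyerovitch~\cite{HM}. Our contribution is a simulation that uses only reflections through subspaces and captures \textit{every} CRM sequence, together with the characterization of rates that it yields.

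In Section~2 we show that CRM reproduces a large class of nonlinear operators. The rates are determined in Section~3, and Section~4 discusses the scope of the results.

\section{On an auxiliary nonlinear operator}

Let $g$ be an inner product on $X=\RR^d$ and let $b_0,\ldots,b_q$, with $q\ge1$, be bilinear forms on $X$. Assume that all of them have rational coefficients and that $b_0$ is symmetric and positive definite. The forms $b_1,\ldots,b_q$ need not be symmetric. Set
\[
K(\xi)\coloneqq\{\xi'\in X: b_j(\xi,\xi')=0\text{ for }j=0,\ldots,q\},
\]
and let $F(\xi)$ be the $g$-orthogonal projection of $\xi$ onto $K(\xi)$. Our first lemma realizes $F$ as a CRM operator. It relies on Naimark's construction of a representation from a positive definite function on a group; see~\cite[Chapter I]{NF}.

\begin{lemma}\label{realize}
One can compute a three-subspace family with $m=4q+1$ and $n=8(2q+1)d$, and a rational linear isometry $J$ from $(X,g)$ onto $V$, such that:
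\begin{description}
\item[(i)] $C(x)\in V$ for all $x\in\RR^n$;
\item[(ii)] $C(J\xi)=JF(\xi)$ for all $\xi\in X$;
\item[(iii)] if $d>2q$ and $H$ is a proper subspace of $V$, then $C(x)\notin H$ for almost every $x\in\RR^n$.
\end{description}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the dihedral group generated by two involutions $\alpha,\beta$ whose product $\omega\coloneqq\beta\alpha$ has order $2q+1$. Its elements are $1$, the $\omega^{\pm j}$ with $1\le j\le q$, and $2q+1$ involutions. Fix a rational $\delta>0$ with $g-\delta b_0$ positive definite. Define bilinear forms $\varphi_\sigma$, $\sigma\in\Gamma$, by $\varphi_1\coloneqq g$, by $\varphi_\sigma\coloneqq g-\delta b_0$ for the involutions, and by
\[
\varphi_{\omega^j}\coloneqq g-\delta b_0+\varepsilon b_j,\qquad \varphi_{\omega^{-j}}(\xi,\xi')\coloneqq\varphi_{\omega^j}(\xi',\xi)\qquad(1\le j\le q).
\]
On $X^\Gamma$ consider the form $\sum_{\sigma,\tau}\varphi_{\tau^{-1}\sigma}(\xi_\sigma,\xi'_\tau)$. It is symmetric and invariant under the action of $\Gamma$ by left translation of the indices. For $\varepsilon=0$ its quadratic form is
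\[
(g-\delta b_0)\Big(\sum_\sigma\xi_\sigma,\sum_\sigma\xi_\sigma\Big)+\delta\sum_\sigma b_0(\xi_\sigma,\xi_\sigma),
\]
which is positive definite. Fix a rational $\varepsilon>0$ for which it remains so. Both $\delta$ and $\varepsilon$ can be found by repeated halving.

Take a rational orthogonal basis of $X^\Gamma$ for this inner product, and write each squared length as a sum of four rational squares. This gives a rational isometric embedding of $X^\Gamma$ into the standard $\RR^n$, with $n=4\dim X^\Gamma$. Identify $X^\Gamma$ with its image and let $\Gamma$ act trivially on the orthogonal complement. Then $\Gamma$ acts on $\RR^n$ by rational orthogonal matrices. Let $J\xi\in X^\Gamma$ have component $\xi$ at the index $1$ and zero elsewhere, so that
\begin{equation}\label{coef}
\langle\sigma J\xi,J\xi'\rangle=\varphi_\sigma(\xi,\xi').
\end{equation}
Define $V\coloneqq J(X)$, $U\coloneqq R_V(\Fix\alpha)$ and $U'\coloneqq\Fix\beta$. Then $R_U=R_V\alpha R_V$ and $R_{U'}=\beta$. A point of $V\cap U$ is fixed by $\alpha$, hence lies in $V\cap\alpha V=\{0\}$. Thus $S=\{0\}$.

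\noindent{\bf (i)} By induction,
\[
x^{(4j)}=\omega^jx,\quad x^{(4j+1)}=R_V\omega^jx,\quad x^{(4j+2)}=R_V\alpha\omega^jx,\quad x^{(4j+3)}=\alpha\omega^jx.
\]
So the reflected points are $\sigma x$ and $R_V\sigma x$, with $\sigma$ in
\[
\Gamma'\coloneqq\{\omega^j:0\le j\le q\}\cup\{\alpha\omega^j:0\le j<q\}.
\]
Hence $W_x$ is invariant under $R_V$, and therefore under $P_V$. As $P_V$ does not increase norms, \eqref{known} shows that
\begin{equation}\label{leastnorm}
C(x)\text{ is the point of least norm in }\aff\{P_V\sigma x:\sigma\in\Gamma'\}\subset V.
\end{equation}

\noindent{\bf (ii)} For $x=J\xi$, the affine subspace in \eqref{leastnorm} contains $x$. So $C(x)$ is the projection of $x$ onto the set of vectors $J\xi'$ orthogonal to $\sigma x-x$ for all $\sigma\in\Gamma'$. By \eqref{coef}, these conditions read $b_0(\xi,\xi')=0$ and $(\varepsilon b_j-\delta b_0)(\xi,\xi')=0$ for $1\le j\le q$. They say that $\xi'\in K(\xi)$.

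\noindent{\bf (iii)} The subspaces $\sigma^{-1}V$, $\sigma\in\Gamma'$, are linearly independent. Thus the map $x\mapsto(P_V\sigma x)_{\sigma\in\Gamma'}$ has an injective adjoint and is onto $V^{2q+1}$, so preimages of null sets are null. By \eqref{leastnorm}, it is enough to consider the point of least norm in the affine hull of $2q+1$ independent standard Gaussian vectors of $V$. As $d>2q$, these are almost surely linearly independent, so that point is almost surely nonzero. Its distribution is invariant under the orthogonal group of $V$. Hence it lies in $H$ with probability zero.
\end{proof}

We now pass to a class of maps that is easier to work with. Let
\[
\theta(a,a')\coloneqq\frac{a^2}{a^2+a'^2}\quad\text{for }(a,a')\neq(0,0),\qquad\theta(0,0)\coloneqq1.
\]
Note that $\theta(0,a')$ is a zero test: it equals $1$ if $a'=0$ and $0$ otherwise. A \textit{gated map} on $\RR^{d_0}$ is a map of the form
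\[
\Psi(z)=\sum_{i=1}^{\kappa}\Big(\prod_{j=1}^{\kappa_i}\theta\big(a_{ij}(z),a'_{ij}(z)\big)\Big)B_iz,
\]
with rational matrices $B_i$ and rational linear forms $a_{ij},a'_{ij}$. Its \textit{frame} is the list of pairs $(B_i,\kappa_i)$. In every dimension, $\eone$ denotes the first coordinate vector.

\begin{lemma}\label{simulate}
Given a gated map $\Psi$ and a rational $\mu\in(0,1)$, one can compute a three-subspace family, a positive integer $L$ and a rational linear isometry $E:\RR^{d_0}\to\RR^n$ such that:
\begin{description}
\item[(i)] $C^L(Ez)=\mu^LE\Psi(z)$ for all $z$;
\item[(ii)] for every $x\in\RR^n$ there is $k\le2L+6$ with $C^k(x)\in E(\RR^{d_0})$;
\item[(iii)] for almost every $x\in\RR^n$, some $C^k(x)$ equals $cE\Psi(\eone)$ with $c\ne0$;
\item[(iv)] $m$, $n$ and $L$ depend only on $\mu$ and the frame of $\Psi$.
\end{description}
\end{lemma}

\begin{proof}
We construct a suitable operator $F$ in three steps and then follow its orbits.

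\smallskip
\noindent\textit{Step 1: factoring $\Psi$.} Let $N\coloneqq(\kappa+2)d_0$. A \textit{layer} is a map of $\RR^N$ of the form
\[
\Phi(w)=P_{\{Mw\,:\,M\in\mathcal M\}^\perp}(Tw),
\]
where $T$ is a rational matrix and $\mathcal M$ is a finite, possibly empty, list of rational matrices. Layers commute with multiplication by real scalars.

Write $w=(z,w_1,\ldots,w_\kappa,w_*)$ in blocks of size $d_0$. Start with the linear layer $w\mapsto(z,B_1z,\ldots,B_\kappa z,0)$. Next, for each pair $(i,j)$, use a layer in which $T$ sets $w_*$ to zero and the vectors $Mw$ are
\[
a'_{ij}(z)\,\mathbf e_{i,\nu}+a_{ij}(z)\,\mathbf e_{*,\nu}\qquad(\nu=1,\ldots,d_0),
\]
where $\mathbf e_{i,\nu}$ and $\mathbf e_{*,\nu}$ are the coordinate vectors of the blocks $w_i$ and $w_*$. These vectors are mutually orthogonal. The layer multiplies $w_i$ by $\theta(a_{ij}(z),a'_{ij}(z))$ and changes no other block except $w_*$. Finish with the linear layer $w\mapsto(w_1+\cdots+w_\kappa,0,\ldots,0)$. We obtain $p\ge2$ layers $\Phi_i$, with data $T_i,\mathcal M_i$, such that
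\begin{equation}\label{factor}
\Phi_{p-1}\circ\cdots\circ\Phi_0(w)=(\Psi(z),0,\ldots,0).
\end{equation}

\smallskip
\noindent\textit{Step 2: placing the layers on a cycle.} Choose rationals $\gamma\in(\mu,1)$ and $\eta>0$, and then an integer $L>p$, with
\[
2\eta\max\{1,\|T_0\|,\ldots,\|T_{p-1}\|\}<1-\gamma,\qquad\eta^p\gamma^{L-p}\ge\mu^L.
\]
We use the indices $-2,-1,0,\ldots,L-1$. The successor of $i$ is $i^+\coloneqq i+1$, except that $(L-1)^+\coloneqq0$. For $i<0$ and for $i\ge p$, let $\Phi_i=T_i\coloneqq\Id$, with $\mathcal M_i$ empty. Put $\lambda_i\coloneqq\gamma$ for $i\ge p$, and $\lambda_i\coloneqq\eta$ for $i<p$ with $i\ne0$. Define $\lambda_0\in(0,\eta]$ by $\lambda_0\lambda_1\cdots\lambda_{L-1}=\mu^L$.

Let $Y$ be the space of vectors $y=(y_{-2},\ldots,y_{L-1})$ with blocks $y_i\in\RR^N$, and let $\iota_i:\RR^N\to Y$ be the inclusion of block $i$. With $\mathcal I\coloneqq\{0\}\cup\{p,\ldots,L-1\}$, define a symmetric form $g_0$ by
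\[
g_0(y,y)\coloneqq\sum_i\|y_i\|^2+\gamma\Big(\Big\|\sum_{i\in\mathcal I}y_i\Big\|^2-\sum_{i\in\mathcal I}\|y_i\|^2\Big)+2\sum_{i=-2}^{p-1}\lambda_i\langle T_iy_i,y_{i+1}\rangle.
\]
The first two terms add up to at least $(1-\gamma)\|y\|^2$, so $g_0$ is positive definite by the choice of $\eta$. Each $\iota_i$ is an isometry into $(Y,g_0)$. Since $p\ge2$, no pair of indices in the last sum lies within $\mathcal I$, and hence
\begin{equation}\label{link}
g_0(\iota_iw,\iota_{i^+}w')=\lambda_i\langle T_iw,w'\rangle\qquad\text{for all }i.
\end{equation}

Let $b_1,\ldots,b_q$ list the following forms in $(y,y')$: all products of a coordinate of $y_i$ and a coordinate of $y'_j$ with $j\ne i^+$, and all forms $\langle My_i,y'_{i^+}\rangle$ with $M\in\mathcal M_i$. Let $K_0(y)$ be the set of $y'$ at which they all vanish. Then $K_0(0)=Y$, while $K_0(y)\subset\iota_{i^+}(\RR^N)$ whenever $y_i\ne0$. As $i\neq i^+$, we have $\langle y,y'\rangle=0$ for $y'\in K_0(y)$. For $w\ne0$, \eqref{link} shows that the $g_0$-projection of $\iota_iw$ onto $K_0(\iota_iw)$ is $\lambda_i\iota_{i^+}\Phi_i(w)$.

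\smallskip
\noindent\textit{Step 3: adding an entrance for generic points.} Let $X\coloneqq Y\times\RR^{2q+1}$, and let $g$ be the orthogonal sum of $g_0$ and the standard inner product. Regard $b_1,\ldots,b_q$ as forms on $X$ that ignore the second factor. For $\xi=(y,\pi)$ put
\[
\ell(y)\coloneqq g_0(\iota_{-2}\eone,y)=\langle\eone,y_{-2}+\eta y_{-1}\rangle,\qquad u(\xi)\coloneqq\pi+\ell(y)\eone.
\]
The form $b_0(\xi,\xi')\coloneqq\langle y,y'\rangle+\langle u(\xi),u(\xi')\rangle$ is symmetric and positive definite. Writing $u=u(\xi)$, we get
\begin{equation}\label{K}
K(y,\pi)=\{(y',\pi'):y'\in K_0(y),\ \langle u,\pi'\rangle+u_1\ell(y')=0\}.
\end{equation}
Apply Lemma~\ref{realize} to these data and set $Ez\coloneqq J(\iota_0(z,0,\ldots,0),0)$.

\smallskip
We need two facts about $F$. First, let $i\ge-1$ and $w\ne0$. Then $\ell$ vanishes on block $i^+$, so $K(\iota_iw,\pi)=K_0(\iota_iw)\times u^\perp$ and
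\begin{equation}\label{cycle}
F(\iota_iw,\pi)=\big(\lambda_i\iota_{i^+}\Phi_i(w),\,P_{u^\perp}(\pi)\big).
\end{equation}
If $i\ge0$, then $u=\pi$, and the second component in \eqref{cycle} is zero.

Second, we claim that
\begin{equation}\label{entrance}
F(0,\pi)=0\ \text{ if }\pi_1=0,\qquad F^3(0,\pi)=(c\,\iota_0\eone,\,\ast)\text{ with }c\ne0\ \text{ if }\pi_1\ne0.
\end{equation}
By \eqref{K}, $K(0,\pi)$ is the $g$-orthogonal complement of $(\pi_1\iota_{-2}\eone,\pi)$. This settles the case $\pi_1=0$. Otherwise $F(0,\pi)=(a\,\iota_{-2}\eone,\bar\pi)$, where $a\ne0$ and $\bar\pi$ is a multiple of $\pi$. This point lies in $K(0,\pi)$, so $\bar u\coloneqq u(F(0,\pi))$ is orthogonal to $\pi$, and hence to $\bar\pi$.

To apply $F$ again, first project onto $\iota_{-1}(\RR^N)\times\RR^{2q+1}$, which gives $(\eta a\,\iota_{-1}\eone,\bar\pi)$. Then remove the component along $(\eta\bar u_1\iota_{-1}\eone,\bar u)$. The result is $(a'\iota_{-1}\eone,\ast)$, where $a'=\eta a$ if $\bar u=0$, and otherwise
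\[
a'=\eta a-\eta\bar u_1\frac{\eta^2a\bar u_1}{\eta^2\bar u_1^2+\|\bar u\|^2}=\frac{\eta a\|\bar u\|^2}{\eta^2\bar u_1^2+\|\bar u\|^2}.
\]
So $a'\ne0$, and \eqref{cycle} with $i=-1$ proves the claim.

\noindent{\bf (i)} Apply \eqref{cycle} $L$ times, and use $F(0)=0$, \eqref{factor} and Lemma~\ref{realize}(ii).

\noindent{\bf (ii)} By Lemma~\ref{realize}(i), $C(x)=J\xi$ for some $\xi=(y,\pi)$. If $y\ne0$, the $Y$-component of $F(\xi)$ lies in a single block of index at least $-1$. Thus one of $\xi,F(\xi),F^2(\xi)$ has a $Y$-component that is zero or lies in a single block of index at least $0$. By \eqref{entrance}, after at most three more steps we are at the origin or at a point $(\iota_iw,\ast)$ with $i\ge0$ and $w\ne0$. By \eqref{cycle}, at most $L$ further steps lead to a point $(\iota_0w',0)$. Another $L$ steps lead into $J^{-1}E(\RR^{d_0})$, by \eqref{factor}.

\noindent{\bf (iii)} As $\dim X>2q$, Lemma~\ref{realize}(iii) shows that for almost every $x$ the point $(y,\pi)=J^{-1}C(x)$ satisfies $y_0\ne0$, $y_1\ne0$, $\ell(y)\ne0$ and $\pi_2\ne0$. Then $K_0(y)$ is contained in two different blocks, so it is $\{0\}$, and $F(y,\pi)=(0,P_{u^\perp}(\pi))$. The first coordinate of $P_{u^\perp}(\pi)$ is
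\[
\pi_1-\frac{\langle u,\pi\rangle u_1}{\|u\|^2}=-\ell(y)\,\frac{\|\pi\|^2-\pi_1^2}{\|u\|^2}\ne0.
\]
Now use \eqref{entrance}, followed by $L$ further steps as in (i).

\noindent{\bf (iv)} The forms $a_{ij},a'_{ij}$ enter only the matrices in the lists $\mathcal M_i$. The numbers $N$ and $p$, the matrices $T_i$ and the lengths of the lists are determined by the frame. Choosing $\gamma,\eta,L$ by a fixed rule therefore fixes $q$ and $\dim X$ as well.
\end{proof}

Put $\rho_\Psi(z)\coloneqq\limsup_j\|\Psi^j(z)\|^{1/j}$. Since $\|C^k(x)\|$ is nonincreasing in $k$, item (i) gives
\begin{equation}\label{transfer}
\rho(Ez)=\mu\,\rho_\Psi(z)^{1/L}.
\end{equation}
Note also that $\rho(x)$ does not change when $x$ is replaced by $C(x)$ or by $cx$ with $c\neq0$.

\section{Rate analysis of the circumcentered--reflection method}

Gated maps can run programs. A \textit{weighted program} has finitely many instructions, numbered from $0$, and a finite vector $\zeta$ of real registers. One register, the \textit{label}, holds the number of the current instruction. Instruction $i$ reads
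\[
\text{if }\ell_i(\zeta)=0\text{ then }\zeta\coloneqq A_i(\zeta),\text{ else }\zeta\coloneqq A'_i(\zeta).
\]
Here the test $\ell_i$ and the updates $A_i,A'_i$ are rational and affine, and each update sets the label to a fixed instruction number. The instruction also has a \textit{weight}, which is a positive rational constant times finitely many factors $\theta(a(\zeta),a'(\zeta))$ with $a,a'$ rational and affine.

A \textit{run} $\zeta_0,\zeta_1,\ldots$ may start at any instruction, with arbitrary real numbers in the other registers. If $w_j$ is the weight at $\zeta_j$, the \textit{growth} of the run is
\[
\limsup_{j\to\infty}\big(w_0\cdots w_{j-1}\,\|(1,\zeta_j)\|_\infty\big)^{1/j}.
\]

Introduce homogeneous coordinates $z=h\,(1,\zeta)$, in which affine maps become linear. Let $\hat\ell_i,\hat A_i,\hat A'_i,\hat w_i$ be the homogenized test, updates and weight of instruction $i$, and let $z_{\rm lab}$ be the label coordinate of $z$. Expanding the products shows that
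\[
\Psi(z)\coloneqq\big(1-\theta(0,h)\big)\sum_i\theta(0,z_{\rm lab}-ih)\,\hat w_i(z)\Big[\hat A'_iz+\theta\big(0,\hat\ell_i(z)\big)(\hat A_i-\hat A'_i)z\Big]
\]
is a gated map whose frame does not depend on the tests. It vanishes if $h=0$ or if $z_{\rm lab}/h$ is not an instruction number. Otherwise it sends $h(1,\zeta_j)$ to $hw_j(1,\zeta_{j+1})$. So $\rho_\Psi(z)$ is either zero or the growth of the run represented by $z$. The vector $\eone$ represents the run in which all registers start at zero.

Weighted programs include counter programs, whose instructions are ``add $1$ to a register'' and ``jump if a register is zero, otherwise subtract $1$''. Every partial computable function of natural numbers is computed by a counter program whose work registers start at zero~\cite{Minsky}.

Call two arrays of affine functions $u_{e,k}(t),v_{e,k}(t)$ of a real variable $t$ \textit{admissible} if their coefficients are integers computable from $e,k\ge1$. Write
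\[
f_{e,k}(t)\coloneqq\theta\big(u_{e,k}(t),v_{e,k}(t)\big),\qquad\bar f_e(t)\coloneqq\limsup_{k\to\infty}f_{e,k}(t).
\]
The next lemma turns $\bar f_e$ into a rate. The difficulty is that $\rho^*$ also counts runs with meaningless register contents, which may remain in a loop forever. We choose the weights so that such runs have growth zero.

\begin{lemma}\label{program}
Let $u_{e,k},v_{e,k}$ be admissible and let $\mu\in(0,1)$ be rational. There exist $m,n,L$, independent of $e$, and an algorithm that computes from $e$ a three-subspace family of length $m$ in $\RR^n$ and a rational affine map $t\mapsto x(t)\in\RR^n$, such that:
\begin{description}
\item[(i)] $\rho^*\le\mu\sup_{t\in\RR}\bar f_e(t)^{1/L}$;
\item[(ii)] $\rho(x(t))=\mu\bar f_e(t)^{1/L}$ whenever $|u_{e,k}(t)|\ge1$ for all $k$;
\item[(iii)] $\rho(x)=\rho(x(0))$ for almost every $x\in\RR^n$;
\item[(iv)] CRM started at $x(t)$ terminates finitely if, and only if, $f_{e,k}(t)=0$ for some $k$.
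\end{description}
\end{lemma}

\begin{proof}
Besides the label, we use registers $t,\tau,k,u,v,D,c$ and some work registers. The program repeats the following \textit{stage}.
\begin{description}
\item[P1.] (Instruction $0$.) Set $D\coloneqq1$, and set $u$, $v$ and all work registers to zero.
\item[P2.] While $c\ne0$, subtract $1$ from $c$.
\item[P3.] While $k\ne0$, subtract $1$ from $k$ and add $1$ to a work register $k'$. Then set $k\coloneqq k'+1$.
\item[P4.] Add $1$ to another work register until it equals $e$. From this register and a copy of $k$, compute the coefficients of $u_{e,k}$ and $v_{e,k}$, as differences of natural numbers, with a counter program. Build $u=u_{e,k}(t)$ and $v=v_{e,k}(t)$ by adding at most one term $\pm t$ or $\pm1$ per step.
\item[P5.] (One instruction.) If $c=D$, go to P1. Otherwise add $1$ to $c$ and repeat P5.
\end{description}
In addition, every step adds $1$ to $\tau$, and every step of P2--P4 doubles $D$. The register $t$ never changes. The weight is $\theta(u,v)\,\theta(D,c)$ in P5 and $\theta(1,\tau)$ everywhere else.

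The number $e$ occurs only in one test, so the frame of the associated gated map does not depend on $e$. Lemma~\ref{simulate} thus provides families with fixed $m,n,L$. The \textit{standard run} for $t$ starts with all other registers equal to zero. Let $x(t)\coloneqq E(1,\zeta_0)$, where $\zeta_0$ is its initial state.

\noindent{\bf (i)} By Lemma~\ref{simulate}(ii) and \eqref{transfer}, it suffices to show that every run has growth at most $\bar f_e(t)$, where $t$ is the content of that register. Let $M_j\coloneqq\|(1,\zeta_j)\|_\infty$. There is $\Lambda\ge1$ with $M_{j+1}\le M_j+\Lambda$ for steps in P5 and $M_{j+1}\le\Lambda M_j$ for all other steps. Put $\tilde w_j\coloneqq w_j$ in the first case and $\tilde w_j\coloneqq\Lambda w_j$ in the second. By induction,
\[
w_0\cdots w_{j-1}M_j\le(M_0+\Lambda j)\,\tilde w_0\cdots\tilde w_{j-1},
\]
so the growth is at most $\limsup_j\tilde w_j$. Since $\tau\to\infty$, we have $\tilde w_j\to0$ along the steps outside P5.

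Suppose that P1 is visited only finitely often. Then the run eventually stays in P2--P4, or eventually stays in P5. In the latter case $D$ is constant and $c\to\infty$, so $\theta(D,c)\to0$. In both cases the growth is zero.

Otherwise, every stage after the first visit to P1 is completed. Completion of P3 forces $k$ to be a positive integer. Hence $k$ runs through consecutive positive integers, P4 produces the intended values of $u$ and $v$, and the weights in P5 are at most $f_{e,k}(t)$. Thus $\limsup_j\tilde w_j\le\bar f_e(t)$.

\noindent{\bf (ii)} It remains to bound the growth of the standard run from below. This run completes the stages $k=1,2,\ldots$ in order. Let $s_k$ be the number of steps of P2--P4 in stage $k$. Then P5 is entered with $c=0$ and $D=2^{s_k}$, and it takes $2^{s_k}+1$ steps. Because of P3 and P2, respectively,
\[
s_k\ge k,\qquad s_{k+1}\ge2^{s_k}+1.
\]
So at most $k+2(s_1+\cdots+s_k)\le3s_k^2$ steps precede P5 of stage $k$. During these steps $\tau\le3s_k^2$. In the earlier passes through P5 we have $\theta(D,c)\ge1/2$, $|u|\ge1$ and $|v|\le(1+|t|)s_k$. The product of all these weights is therefore at least $\exp(-\Lambda's_k^3)$, with $\Lambda'>0$ depending only on $t$.

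The next $n_k\coloneqq\lfloor2^{s_k/2}\rfloor$ steps belong to P5 and have weights at least $f_{e,k}(t)/(1+2^{-s_k})$, a number in $[0,1]$. At the time $j\ge n_k$ when they end,
\[
(w_0\cdots w_{j-1}M_j)^{1/j}\ge\exp\Big(-\frac{\Lambda's_k^3}{n_k}\Big)\frac{f_{e,k}(t)}{1+2^{-s_k}}.
\]
Taking the upper limit in $k$ shows that the growth is at least $\bar f_e(t)$.

\noindent{\bf (iii)} This follows from Lemma~\ref{simulate}(i) and (iii), since $x(0)=E\eone$.

\noindent{\bf (iv)} By Lemma~\ref{simulate}(i), CRM reaches $0$ from $x(t)$ exactly when some weight of the standard run is zero. The only factors that can vanish along that run are the $f_{e,k}(t)$.
\end{proof}

Let us recall the class $\Sigma^1_1$; see~\cite[Chapter 16]{Rogers}. A condition is \textit{arithmetical} if it is built from computable relations using quantifiers over the integers. A set $Q$ of integers, or of tuples of rationals, is $\Sigma^1_1$ if membership of $a$ can be expressed as ``there is an infinite sequence of integers that, together with $a$, satisfies a given arithmetical condition''. The class contains the arithmetical sets and is closed under conjunction, computable substitution and quantification over the integers.

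A \textit{tree} is a set of finite sequences of natural numbers that is closed under taking initial segments. By Kleene's normal form theorem, if $Q$ is $\Sigma^1_1$, there are trees $\mathcal T_a$, with $\sigma\in\mathcal T_a$ decidable from $(\sigma,a)$, such that $a\in Q$ exactly when $\mathcal T_a$ has an infinite branch. The \textit{cut} of a real number $r$ is $\{a\in\QQ:a<r\}$.

\begin{lemma}\label{trees}
Let $r\in[0,1)$ have a $\Sigma^1_1$ cut and let $\mu\in(r,1)$ be rational. There are admissible $u_{e,k},v_{e,k}$, with each $u_{e,k}$ a positive integer constant, such that $\sup_t\bar f_e(t)=(r/\mu)^e$ for every $e\ge1$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of pairs $(e,y)$, with $y$ a positive rational, for which $1/(1+y^2)<(r/\mu)^e$. This inequality holds exactly when $1/(1+y^2)<(a/\mu)^e$ for some positive $a$ in the cut of $r$. So $Q$ is $\Sigma^1_1$. Let $\mathcal T_{e,y}$ be trees for $Q$ as above.

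A \textit{node} is a pair $(y,\sigma)$ consisting of a positive rational and a finite sequence of natural numbers. Its children are obtained by appending one entry to $\sigma$. Number the nodes by $k=1,2,\ldots$ through a computable bijection.

We assign to each node a nondegenerate closed interval $I_k$ with rational endpoints, by recursion on the length of $\sigma$. If $\sigma$ is empty, let $I_k\coloneqq[2k,2k+1]$. Once $I_k=[c_k-d_k,c_k+d_k]$ is known for the node $k=(y,\sigma)$, put
\[
\chi_k(t)\coloneqq y+(y+k)\frac{t-c_k}{d_k},\qquad I'_k\coloneqq\{t:|\chi_k(t)-y|\le1/k\}.
\]
Then $I'_k\subset I_k$, and $|\chi_k(t)|>k$ for $t\notin I_k$. Give the $j$-th child the image of $[2^{-2j-1},2^{-2j}]$ under the increasing affine bijection from $[0,1]$ to $I'_k$. The intervals of two distinct nodes meet only if one node is an ancestor of the other.

Define $u_{e,k}$ and $v_{e,k}$ by clearing denominators in
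\[
\frac{v_{e,k}(t)}{u_{e,k}}=\begin{cases}\chi_k(t)&\text{if }\sigma\in\mathcal T_{e,y},\\ k&\text{otherwise.}\end{cases}
\]
These arrays are admissible. Fix $e$ and $t$, and call the node $k=(y,\sigma)$ \textit{active} if $\sigma\in\mathcal T_{e,y}$ and $t\in I_k$. For inactive nodes, $f_{e,k}(t)\le1/(1+k^2)$. Hence $\bar f_e(t)=0$ if only finitely many nodes are active.

If infinitely many nodes are active, they form an infinite branch of a single tree $\mathcal T_{e,y}$, so $(e,y)\in Q$. Each active node $k$ then has an active child, whence $t\in I'_k$. Thus $\chi_k(t)\to y$ along the active nodes, and $\bar f_e(t)=1/(1+y^2)$.

Conversely, if $(e,y)\in Q$, the nested intervals along an infinite branch of $\mathcal T_{e,y}$ have a common point $t$, at which $\bar f_e(t)=1/(1+y^2)$. So the nonzero values of $\bar f_e$ are exactly the numbers $1/(1+y^2)$ below $(r/\mu)^e$, with $y$ a positive rational. Numbers of this form are dense in $[0,1]$, and the lemma follows.
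\end{proof}

We can now identify all the sharp rates.

\begin{theorem}\label{main}
For a real number $r$, the following are equivalent:
\begin{description}
\item[(i)] $r$ is the sharp rate of CRM for a rational family of subspaces;
\item[(ii)] $r$ is the sharp rate of CRM for a three-subspace family;
\item[(iii)] $r\in[0,1)$ and the cut of $r$ is $\Sigma^1_1$.
\end{description}
If $r\in[0,1)$ is the upper limit of a computable sequence of rationals, there is a three-subspace family with $\rho(x)=\rho^*=r$ for almost every $x\in\RR^n$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (iii), choose a rational $\mu\in(r,1)$, and apply Lemma~\ref{program} to the arrays of Lemma~\ref{trees}. The resulting $L$ does not depend on $e$, so we may take the family with $e=L$. By Lemma~\ref{program}(i) and (ii),
\[
\rho^*=\mu\big((r/\mu)^L\big)^{1/L}=r,
\]
which is (ii).

Assume (i). Then $0\le r\le r_A<1$ by \eqref{known}. A rational $a\ge0$ is smaller than $r$ if, and only if, there are $x\in\RR^n$ and a rational $a'>a$ with
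\begin{equation}\label{often}
\|C^k(x)-P_S(x)\|>(a')^k\quad\text{for infinitely many }k.
\end{equation}
By \eqref{known}, the graph of $C$ is semialgebraic over $\QQ$. Quantifier elimination~\cite{Tarski} converts each inequality in \eqref{often}, effectively in $k$ and $a'$, into a Boolean combination of conditions $p(x)>0$ with rational polynomials $p$. Represent $x$ as the limit of rational vectors $x_i$ with $\|x_{i+1}-x_i\|\le2^{-i}$. Then $p(x)>0$ says that there is $j\ge1$ with $p(x_i)>1/j$ for all $i\ge j$. Hence \eqref{often} is arithmetical in $a'$ and the sequence $\{x_i\}$, and the cut of $r$ is $\Sigma^1_1$.

For the last assertion, let $r=\limsup_k a_k$ with $\{a_k\}$ computable and rational, and fix a rational $\mu\in(r,1)$. After truncation we may assume $a_k\in[0,\mu]$. By exhaustive search, find integer constants $u_{e,k}\ge1$ and $v_{e,k}$ with
\[
|\theta(u_{e,k},v_{e,k})-(a_k/\mu)^e|<1/k.
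\]
Then $\bar f_e(t)=(r/\mu)^e$ for all $t$. Apply Lemma~\ref{program}(i)--(iii) with $e=L$.
\end{proof}

The sharp rate may be invisible from rational starting points. Indeed, let $Q\subset\NN$ be $\Sigma^1_1$ but not arithmetical. The cut of $r=\sum_{i\in Q}4^{-i-1}$ is $\Sigma^1_1$, as $a<r$ means that some finite subsum exceeds $a$. It is not arithmetical, as $Q$ can be computed from it. On the other hand, $\sup_{x\in\QQ^n}\rho(x)$ always has an arithmetical cut, by \eqref{often}. For a rational family with $\rho^*=r$, this supremum is therefore strictly smaller than $\rho^*$.

Our second theorem shows that even rough information on the rate cannot be obtained algorithmically. We number the Turing machines by $e\ge1$ and run them on empty input.

\begin{theorem}\label{undecidable}
Let $\mu\in(0,1)$ be rational.
\begin{description}
\item[(i)] There are $m,n$ and an algorithm that computes from $e$ a three-subspace family of length $m$ in $\RR^n$ with the following property. If machine $e$ halts, then $\rho(x)=\rho^*=\mu$ for almost every $x$. Otherwise $\rho(x)=0$ for every $x$.
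\item[(ii)] For suitable fixed $m,n$, it is undecidable whether a three-subspace family satisfies $\hat\rho\le\mu$.
\item[(iii)] There is a single three-subspace family for which it is undecidable whether CRM terminates finitely from a given rational point.
\end{description}
In particular, for no $\varepsilon<1/2$ is there an algorithm that approximates $\rho^*$ within $\varepsilon$ for all rational families.
\end{theorem}

\begin{proof}
\noindent{\bf (i)} Let $u_{e,k}\coloneqq1$. Let $v_{e,k}\coloneqq0$ if machine $e$ halts within $k$ steps, and $v_{e,k}\coloneqq k$ otherwise. Then $\bar f_e\equiv1$ if the machine halts and $\bar f_e\equiv0$ if it does not. Apply Lemma~\ref{program}(i)--(iii). Taking $\mu>2\varepsilon$ gives the final assertion of the theorem.

\noindent{\bf (ii)} Consider the following weighted program. Instruction $0$ sets all registers other than the label to zero and has weight $2$. The program then counts up to $e$, simulates machine $e$ with a fixed universal counter program, and returns to instruction $0$ if the simulation halts. All other weights are $1$. Apply Lemma~\ref{simulate} to its gated map $\Psi$, whose frame does not depend on $e$.

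If the machine halts, the run represented by $\eone$ executes instruction $0$ periodically. Its growth exceeds $1$, so $\hat\rho\ge\rho^*>\mu$ by \eqref{transfer}. If the machine does not halt, every run executes instruction $0$ at most once. Each step increases $\|(1,\zeta)\|_\infty$ by at most a constant $\Lambda$, so
\[
\|\Psi^j(z)\|_\infty\le2(1+\Lambda j)\|z\|_\infty\qquad\text{for all }z\text{ and }j.
\]
Lemma~\ref{simulate}(i) and (ii), together with $\|C(x)\|\le\|x\|$, give $\|C^k\|=O(k\mu^k)$. Hence $\hat\rho\le\mu$.

\noindent{\bf (iii)} Let $h_1,h_2,\ldots$ be a computable enumeration of the numbers of the halting machines. Take $u_{e,k}(t)\coloneqq t-h_k$ and $v_{e,k}\coloneqq1$, and fix $e=1$. By Lemma~\ref{program}(iv), CRM terminates from $x(t)$ exactly when $t$ is one of the $h_k$.
\end{proof}

By translation, both theorems extend to rational affine subspaces with a common point.

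\section{Outlook}

We have characterized the sharp rates of CRM for rational subspaces and shown that they cannot be approximated algorithmically. These phenomena depend on the reflections being \textit{successive}. Suppose instead that $x_{k+1}$ is the circumcenter of $x_k,R_{U_1}(x_k),\ldots,R_{U_m}(x_k)$, a variant covered by~\cite{BOW}, and that $x_0\in S^\perp$. Then $x_{k+1}$ is the projection of $x_k$ onto the subspace
\[
K(x_k)=\{y:\langle x_k-R_{U_i}(x_k),y\rangle=0\text{ for all }i\}.
\]
These forms are symmetric, so $x_k\in K(x_{k+1})$ and
\[
\|x_{k+1}\|^2=\langle x_{k+1},x_k\rangle=\langle x_{k+2},x_k\rangle\le\|x_{k+2}\|\,\|x_k\|.
\]
The error ratios are therefore nondecreasing, as in Forsythe's analysis of the $s$-step gradient method~\cite{Forsythe}. For this variant the sharp rate equals the one-step factor, and it is algebraic for rational data. In Lemma~\ref{realize}, it is the products of reflections that supply nonsymmetric forms.

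Our families are specially constructed, and the results concern exact arithmetic. They do not exclude useful upper bounds on the rate, or exact formulas for special classes of subspaces. Although only three distinct subspaces are used, the length $m$ and the dimension $n$ are large. We do not know the least $m$ for which $\rho^*$ can be noncomputable, and in particular we do not settle the case $m=3$. We also leave open whether the uniform rate $\hat\rho$ can be approximated to arbitrary accuracy. Submultiplicativity of $\|C^k\|$ gives computable upper bounds converging to it, and Theorem~\ref{undecidable}(ii) rules out only exact comparison with a threshold.

{\small
\begin{thebibliography}{99}

\bibitem{ABBIS} R. Arefidamghani, R. Behling, Y. Bello-Cruz, A.N. Iusem, L.-R. Santos, The circumcentered-reflection method achieves better rates than alternating projections, \emph{Comput. Optim. Appl.} 79 (2021), 507--530.

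\bibitem{BBNPW14} H.H. Bauschke, J.Y. Bello Cruz, T.T.A. Nghia, H.M. Phan, X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle, \emph{J. Approx. Theory} 185 (2014), 63--79.

\bibitem{BOW} H.H. Bauschke, H. Ouyang, X. Wang, On the linear convergence of circumcentered isometry methods, \emph{Numer. Algorithms} 87 (2021), 263--297.

\bibitem{BBS1} R. Behling, J.Y. Bello Cruz, L.-R. Santos, Circumcentering the Douglas--Rachford method, \emph{Numer. Algorithms} 78 (2018), 759--776.

\bibitem{BBS2} R. Behling, J.Y. Bello-Cruz, L.-R. Santos, On the linear convergence of the circumcentered-reflection method, \emph{Oper. Res. Lett.} 46 (2018), 159--162; arXiv:1711.08651.

\bibitem{BBS3} R. Behling, J.Y. Bello-Cruz, L.-R. Santos, The block-wise circumcentered--reflection method, \emph{Comput. Optim. Appl.} 76 (2020), 675--699.

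\bibitem{B26} Y. Bello-Cruz, On the sharp linear convergence rate of the circumcentered--reflection method on subspaces, arXiv:2606.07888 (2026).

\bibitem{BBKPT} V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou, J.N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} 255 (2001), 687--696.

\bibitem{BT} V.D. Blondel, J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, \emph{Systems Control Lett.} 41 (2000), 135--140.

\bibitem{Forsythe} G.E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, \emph{Numer. Math.} 11 (1968), 57--76.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak, Z. Strako\v{s}, Any nonincreasing convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 465--469.

\bibitem{He} Y. He, The worst-case root-convergence factor of GMRES(1), arXiv:2501.10248 (2025).

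\bibitem{HM} M. Hochman, T. Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, \emph{Ann. of Math.} 171 (2010), 2011--2038.

\bibitem{KW} S. Kayalar, H.L. Weinert, Error bounds for the method of alternating projections, \emph{Math. Control Signals Systems} 1 (1988), 43--59.

\bibitem{Minsky} M.L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{OR} J.M. Ortega, W.C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{Rogers} H. Rogers, Jr., \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{NF} B. Sz.-Nagy, C. Foia\c{s}, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.

\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press, 1951.

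\end{thebibliography}
}

\end{document}
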